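# Online Learning with a Hint by Averaging with the Leader

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Dekel, Flajolet, Haghtalab and Jaillet that a weakly correlated hint allows logarithmic regret in online linear optimization over a strongly convex set. The player takes a weighted average of the best action so far and a point opposite to the hint. Its gain in each round is then at least the integral of one fixed function between consecutive values of the offline optimum, and adding these integrals finishes the proof. The argument starts from the definition of strong convexity and uses no surrogate losses and no outside regret theorem. Under the original hypotheses, it gives the original bound with the dimension $d$ replaced by $2$.

## 1 Introduction

In online linear optimization, a player repeatedly picks an action from a convex set $\mathcal K\subseteq\mathbb R^d$ and pays a linear loss chosen by an adversary. Over $T$ rounds, regret of order $\sqrt T$ is unavoidable in general. Dekel, Flajolet, Haghtalab and Jaillet [6], extending an example of Hazan and Megiddo [8], showed that a little advance information changes this when $\mathcal K$ is curved.

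In their model, each loss vector $c_t$ has length at most $G$ and is preceded by a *hint*: a unit vector $v_t$ with $c_t^\intercal v_t\ge\alpha\|c_t\|_2$. The set $\mathcal K$ is symmetric and $(C,2)$-uniformly convex, and it lies between the Euclidean balls of radii $r$ and $R$. Their main result [6, Theorem 3.3] is that the player can keep the regret at or below

$$\frac{d\,G R^2}{8\alpha C r}\,\bigl(1+\log(T+1)\bigr).\tag{1}$$

In Section 3, we prove this guarantee by analyzing a simpler strategy. On the Euclidean unit ball, with $\theta_t=-(c_1+\dots+c_t)$ and a constant $\lambda$, the strategy is

$$x_t=\frac{\theta_{t-1}-\lambda v_t}{\|\theta_{t-1}\|_2+\lambda}.$$

For a general $\mathcal K$ it takes one linear optimization per round and has regret at most $\frac{GR^2}{4\alpha Cr}\log(T+1)$. This is smaller than (1) for every $d\ge2$, and the game is trivial for $d=1$.

Sections 2 and 3 contain the whole proof. Since [6] states (1) for a particular algorithm, Appendix A also verifies it for that algorithm. The appendix is a shortened form of the original argument, and nothing else depends on it.

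### 1.1 Comparison with Other Proofs

The proof in [6] replaces each loss by its minimum along chords parallel to the hint. It shows that these virtual losses are exp-concave and then applies the logarithmic regret theorem of Hazan, Agarwal and Kale [7].

The simplest earlier proof we know is due to Bhaskara, Cutkosky, Kumar and Purohit [1] (see also [2]), who were the first to remove the factor $d$. They run a regularized learner inside $\mathcal K$ and spend the room left before the boundary on the hint, as we do. Even when all hints are valid, their argument has four parts:

1. Strong convexity of the function $\|\cdot\|_{\mathcal K}^2$, whose equivalence with the hypothesis of [6] is quoted from Banach space theory.
2. A reduction to surrogate losses, which are shown to be strongly convex and Lipschitz.
3. A regret theorem for Follow-the-Regularized-Leader with varying curvature.
4. A logarithmic estimate of the sum that this theorem produces.

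Here a direct calculation (Lemma 3.1) takes the place of the first part, and one comparison of integrals (Lemma 3.2) takes the place of the other three. Their method also handles invalid hints and unknown $\alpha$, which we do not address.

Our ingredients have precedents. Huang et al. [9] showed that following the leader works well on a curved set when the cumulative loss vector is long. Bhaskara et al. [3] use this on the Euclidean ball by randomizing between a regularized leader and the hint, with a probability tuned by a second online learner. Lemma 3.1 is a form of Lindenstrauss's duality between uniform convexity and uniform smoothness [10]; see Molinaro [11] for related statements and their use in online learning.

Up to scaling, our weights and our potential $s-\lambda\log(1+s/\lambda)$ are those of Bubeck, Cesa-Bianchi and Kakade [5] for linear bandits on the Euclidean ball. In their analysis, the second-order error is proportional to the weight withheld from the leader, and that weight is spent on exploration. A barrier regularizer is also combined with side information, under bandit feedback, in [4]. Our contribution is to observe that spending the withheld weight on the hint cancels the second-order error in every round, on any strongly convex $\mathcal K$. No sum of errors is left to estimate.

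## 2 Preliminaries

Let $\mathcal K\subseteq\mathbb R^d$ be compact, convex and symmetric about the origin, and let $\|\cdot\|_{\mathcal K}$ be the norm with unit ball $\mathcal K$. We assume $B_r\subseteq\mathcal K\subseteq B_R$, where $B_\rho$ is the centered Euclidean ball of radius $\rho>0$.

In round $t$ the player sees a unit vector $v_t$, picks $x_t\in\mathcal K$, and then sees $c_t$. The adversary must respect $\|c_t\|_2\le G$ and $c_t^\intercal v_t\ge\alpha\|c_t\|_2$, where $\alpha>0$. We may assume $G>0$ and $\alpha\le1$, since otherwise every $c_t$ is zero. The regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T c_t^\intercal x_t-\min_{x\in\mathcal K}\sum_{t=1}^T c_t^\intercal x.$$

**Definition 2.1.** *For $C>0$, the set $\mathcal K$ is $(C,2)$-uniformly convex, or strongly convex, if its modulus of convexity is at least $C\epsilon^2$, that is,*

$$\Bigl\|\frac{x+y}{2}\Bigr\|_{\mathcal K}\le 1-C\|x-y\|_{\mathcal K}^2\qquad\text{for all }x,y\in\mathcal K.\tag{2}$$

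We assume (2) throughout. Taking $y=-x$ on the boundary shows that $C\le1/4$.

Set $g_t=R\|c_t\|_2$. Since $\mathcal K\subseteq B_R$, we have $|c_t^\intercal x|\le g_t\|x\|_{\mathcal K}$ for all $x$. The assumptions on the adversary give $\|c_t\|_2^2\le (G/\alpha)\,c_t^\intercal v_t$, which we write as

$$\frac{g_t^2}{4C}\le\lambda r\,c_t^\intercal v_t,\qquad\text{where}\quad\lambda=\frac{GR^2}{4\alpha Cr}.\tag{3}$$

Finally, for $t\ge0$ define

$$\theta_t=-\sum_{\tau=1}^t c_\tau,\qquad s_t=\max_{x\in\mathcal K}\theta_t^\intercal x,$$

and let $y_t$ be any maximizer. We call $y_t$ the *leader* and $s_t$ its *score*. Note that $s_0=0$, $s_t\ge0$, and $\mathrm{Reg}_T=\sum_{t=1}^T c_t^\intercal x_t+s_T$.

## 3 Logarithmic Regret for Strongly Convex $\mathcal K$

The player wants its gain $-c_t^\intercal x_t$ to keep up with the change in the score. Playing the previous leader almost achieves this: because $\mathcal K$ is curved, it falls short by $O(1/s)$ when the score is $s$. The adversary can keep $s$ small, so the leader alone is not enough. However, a weight of about $\lambda/s$ on the hint earns enough to cover the shortfall. The price is that the player misses a fraction of about $\lambda/s$ of each change in $s$, and these fractions add up to a logarithm.

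We first make the shortfall precise. Working with the square of the score avoids any special treatment of $s=0$.

**Lemma 3.1.** *For every $t\ge1$,*

$$\frac{s_t^2-s_{t-1}^2}{2}\le-s_{t-1}\,c_t^\intercal y_{t-1}+\frac{g_t^2}{4C}.$$

*Proof.* Write $\theta,s,y$ for $\theta_{t-1},s_{t-1},y_{t-1}$, and let $\epsilon=\|y-y_t\|_{\mathcal K}$. By (2), $\theta^\intercal\frac{y+y_t}{2}\le s(1-C\epsilon^2)$. Since $\theta^\intercal y=s$, this says that $\theta^\intercal y_t\le s-2Cs\epsilon^2$. Hence

$$s_t=\theta^\intercal y_t-c_t^\intercal y+c_t^\intercal(y-y_t)\le s-2Cs\epsilon^2-c_t^\intercal y+g_t\epsilon.$$

Multiplying by $s$ and maximizing a quadratic in $s\epsilon$, we get

$$s(s_t-s)\le-s\,c_t^\intercal y+g_t(s\epsilon)-2C(s\epsilon)^2\le-s\,c_t^\intercal y+\frac{g_t^2}{8C}.$$

Also $|s_t-s|\le g_t$, because $|c_t^\intercal x|\le g_t$ on $\mathcal K$. As $C\le1/4$, it follows that $\frac12(s_t-s)^2\le\frac{g_t^2}{8C}$. Adding this to the last display proves the lemma. ∎

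By (3), the right-hand side of Lemma 3.1 is at most $-c_t^\intercal(s_{t-1}y_{t-1}-\lambda r v_t)$. The player knows the vector in parentheses before round $t$, so it rescales that vector into $\mathcal K$ and plays it.

> **Algorithm 1** $\mathcal A_{\rm avg}$: AVERAGE THE LEADER AND THE HINT
>
> For $t=1,\dots,T$:
>
> 1. Compute the leader $y_{t-1}$ and its score $s_{t-1}$.
> 2. Observe $v_t$ and play $\displaystyle x_t=\frac{s_{t-1}\,y_{t-1}+\lambda\,(-rv_t)}{s_{t-1}+\lambda}$.

The action $x_t$ is feasible, being a convex combination of $y_{t-1}\in\mathcal K$ and $-rv_t\in B_r\subseteq\mathcal K$.

**Lemma 3.2.** *In every round, Algorithm 1 satisfies*

$$-c_t^\intercal x_t\ge\int_{s_{t-1}}^{s_t}\frac{z}{z+\lambda}\,dz.$$

*Proof.* Lemma 3.1 and (3) give $\frac12(s_t^2-s_{t-1}^2)\le-(s_{t-1}+\lambda)\,c_t^\intercal x_t$. Therefore

$$-c_t^\intercal x_t\ge\int_{s_{t-1}}^{s_t}\frac{z}{s_{t-1}+\lambda}\,dz\ge\int_{s_{t-1}}^{s_t}\frac{z}{z+\lambda}\,dz.$$

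The second inequality holds whether the score rises or falls, because for $z>0$ the first integrand minus the second has the sign of $z-s_{t-1}$. ∎

Adding these integrals gives the theorem.

**Theorem 3.3.** *Let $\mathcal K\subseteq\mathbb R^d$ be symmetric about the origin and $(C,2)$-uniformly convex, with $B_r\subseteq\mathcal K\subseteq B_R$. If $\|c_t\|_2\le G$, $\|v_t\|_2=1$ and $c_t^\intercal v_t\ge\alpha\|c_t\|_2$ in every round, then Algorithm 1 satisfies, for every $T$,*

$$\mathrm{Reg}_T\le\lambda\log\Bigl(1+\frac{s_T}{\lambda}\Bigr)\le\frac{GR^2}{4\alpha Cr}\,\log(T+1).$$

*Moreover, the player can guarantee the bound (1) in every dimension.*

*Proof.* Summing Lemma 3.2 over $t$ and using $s_0=0$,

$$\mathrm{Reg}_T\le s_T-\int_0^{s_T}\frac{z}{z+\lambda}\,dz=\int_0^{s_T}\frac{\lambda}{z+\lambda}\,dz=\lambda\log\Bigl(1+\frac{s_T}{\lambda}\Bigr).$$

Since $\alpha\le1$, $4C\le1$ and $r\le R$, we have $s_T\le TGR\le T\lambda$, which gives the second inequality.

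For $d\ge2$ this bound is below (1). For $d=1$, the set $\mathcal K$ is an interval and $c_tv_t\ge0$. The endpoint in the direction $-v_t$ then minimizes the loss of round $t$, so playing it gives $\mathrm{Reg}_T\le0$. ∎

The proof applies to each sequence of losses and hints separately, so the adversary may choose both adaptively. Algorithm 1 does not need to know $T$. It does need $\lambda$, just as the algorithm of [6] needs its exp-concavity parameter, which equals $2/\lambda$.

## References

[1] A. Bhaskara, A. Cutkosky, R. Kumar, and M. Purohit. Online learning with imperfect hints. In *ICML*, 2020. arXiv:2002.04726.

[2] A. Bhaskara, A. Cutkosky, R. Kumar, and M. Purohit. Online linear optimization with many hints. In *NeurIPS*, 2020. arXiv:2010.03082.

[3] A. Bhaskara, A. Cutkosky, R. Kumar, and M. Purohit. Logarithmic regret from sublinear hints. In *NeurIPS*, 2021. arXiv:2111.05257.

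[4] A. Bhaskara, A. Cutkosky, R. Kumar, and M. Purohit. Bandit online linear optimization with hints and queries. In *ICML*, 2023.

[5] S. Bubeck, N. Cesa-Bianchi, and S. M. Kakade. Towards minimax policies for online linear optimization with bandit feedback. In *COLT*, 2012. arXiv:1202.3079.

[6] O. Dekel, A. Flajolet, N. Haghtalab, and P. Jaillet. Online learning with a hint. In *NIPS*, 2017.

[7] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69(2–3):169–192, 2007.

[8] E. Hazan and N. Megiddo. Online learning with prior knowledge. In *COLT*, pages 499–513, 2007.

[9] R. Huang, T. Lattimore, A. György, and C. Szepesvári. Following the leader and fast rates in linear prediction: Curved constraint sets and other regularities. In *NIPS*, 2016. arXiv:1702.03040.

[10] J. Lindenstrauss. On the modulus of smoothness and divergent series in Banach spaces. *Michigan Mathematical Journal*, 10:241–252, 1963.

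[11] M. Molinaro. Curvature of feasible sets in offline and online optimization. arXiv:2002.03213, 2020.

## A The Bound for the Original Algorithm

A function $f$ is $\beta$-exp-concave if $e^{-\beta f}$ is concave. The algorithm of [6] is built on a subroutine $\mathcal A_{\rm EXP}$ from [7], specified by the following guarantee: on any $T$ losses that are $\beta$-exp-concave on $\mathcal K$, its regret is at most $\frac d\beta(1+\log(T+1))$. The subroutine is run with $\beta=2/\lambda$ on the virtual losses

$$\hat c_t(x)=\min\{c_t^\intercal w:\ w\in\mathcal K,\ w-x\in\mathbb Rv_t\}.$$

When it proposes $\hat x_t$, the algorithm plays the point $x_t$ of the chord $\mathcal K\cap(\hat x_t+\mathbb Rv_t)$ that is farthest in the direction $-v_t$.

The reduction and the midpoint calculation below are those of [6]. A compactness observation replaces their continuity lemma.

**Proposition A.1.** *Under the hypotheses of Theorem 3.3, the regret of this algorithm is at most (1).*

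*Proof.* Since $c_t^\intercal v_t\ge0$, we have $c_t^\intercal x_t=\hat c_t(\hat x_t)$. Also $\hat c_t(x)\le c_t^\intercal x$ on $\mathcal K$. So the regret is at most that of $\mathcal A_{\rm EXP}$ on the virtual losses, and it suffices to show that $F=e^{-\beta\hat c_t}$ is concave.

The region $\{(x,z):x\in\mathcal K,\ 0\le z\le F(x)\}$ is closed, being a projection of the compact set

$$\{(x,w,z):\ x,w\in\mathcal K,\ w-x\in\mathbb Rv_t,\ 0\le z\le e^{-\beta c_t^\intercal w}\}.$$

A closed set that contains the midpoint of any two of its points is convex, so we only need to check concavity at midpoints.

Let $w,w'$ attain $a=\hat c_t(x)$ and $a'=\hat c_t(x')$, and put $\epsilon=\|w-w'\|_{\mathcal K}$. By (2), the point $\frac{w+w'}2-C\epsilon^2rv_t$ lies in $\mathcal K$, and it is on the chord through $\frac{x+x'}2$. By (3) and $|a-a'|\le g_t\epsilon$,

$$\hat c_t\Bigl(\frac{x+x'}2\Bigr)\le\frac{a+a'}2-C\epsilon^2r\,c_t^\intercal v_t\le\frac{a+a'}2-\frac\beta8(a-a')^2.$$

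Using $e^{u^2/2}\ge\cosh u$ with $u=\beta(a-a')/2$, we conclude that

$$F\Bigl(\frac{x+x'}2\Bigr)\ge e^{-\beta(a+a')/2}\cosh u=\frac{F(x)+F(x')}2.\qquad∎$$
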